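\documentclass[conference,12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\expec}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\begin{document}

\title{A Short Stability Proof for Back-Pressure with Matched Weights in Cooperative Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
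Stability proofs for back-pressure algorithms usually construct a static policy that has spare capacity at every queue. Jose and Vishwanath take this route to their throughput-optimality theorem for two-hop cooperative relay networks with finitely many i.i.d.\ fading states. This paper gives a shorter proof that needs no such policy. The Lyapunov drift is at most a constant minus a multiple of the mean maximum weight, and this one quantity bounds every queue that can be served. The theorem needs two qualifications. First, a relay backlog is given the same coefficient on both hops, as the original Lyapunov function requires. Second, positive recurrence is asserted when the chain is irreducible or, more generally, when relay queues that can never be served are bounded. Under these conditions we prove it for the whole throughput region and for arbitrary positive coefficients. Examples show that neither qualification can be dropped. In particular, the algorithm as originally printed can be unstable with two destinations.
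\end{abstract}

\section{Introduction}

In a cooperative relay network, the relays may store signals that they cannot decode. The rate of such a signal is fixed at the source, and it can be forwarded only when the channel supports that rate. In \cite{JV10}, Jose and Vishwanath organize these signals into virtual queues and give a back-pressure algorithm for operating them. Their main theorem \cite[Theorem 3]{JV10} states that the queues are positive recurrent whenever the arrival rates are strictly inside the throughput region.

The throughput region is described by flow conservation, so the hypothesis provides a margin at the source but only exact balance at the relays. The existing argument bridges this gap in three stages.
\begin{itemize}
\item First, the static time-sharing policy is perturbed so that every relay queue has a margin too.
\item Second, the algorithm is rewritten as an integer program in the variables of that policy.
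\item Finally, the integer program is relaxed so that the two can be compared.
\end{itemize}
In this paper, we remove all three stages. Exact balance makes the relay backlogs cancel, and they can then be bounded directly from the definition of the algorithm.

Section \ref{sec:background} reviews earlier proofs, and Section \ref{sec:results} summarizes our results, including two corrections that the statement in \cite{JV10} needs. Sections \ref{sec:model} and \ref{sec:rate} set up the model and the queues. Section \ref{sec:main} contains the theorem, its proof and two counterexamples. Section \ref{sec:conclude} concludes.

\section{Background: Stability of Back-Pressure Algorithms}
\label{sec:background}

Back-pressure and its analysis by a quadratic Lyapunov function are due to Tassiulas and Ephremides \cite{TE92}. The method of comparing the algorithm with a randomized policy that has a margin at every queue is presented in \cite{GNT06}. In \cite{YB07}, the authors extend back-pressure to decode-and-forward cooperation.

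In \cite{JYV09}, the authors treat amplify-and-forward with two relays and one destination. Their proof has the three stages listed above, and it creates the margin by mixing an optimal static policy with one that only empties the relays. In \cite{JV10}, the same plan is applied to general forwarding schemes and several destinations. There the margin is supplied by \cite[Lemma 4]{JV10}, whose proof is omitted.

We keep the Lyapunov function of \cite{JYV09,JV10}, with general coefficients. The two inequalities in our Lemma \ref{lem:H} are counterparts of the two policies mixed in \cite{JYV09}. The idea of using a multiplicative margin on the arrival rates to retain a fraction of the back-pressure as negative drift is also known. The closest instance we know is the backlog bound of Bui, Srikant and Stolyar for networks with fixed routes \cite[Theorem 3]{BSS09}. This suggests the question addressed here: can the stability of the cooperative network be read off from the maximum weight alone?

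\section{Main Results}
\label{sec:results}

We show that it can. Let $H$ be the weight of the action that the algorithm selects, averaged over the fading state. Let $\bx$ be the vector of source backlogs, let $\blam$ be the vector of arrival rates, and suppose that $\blam+\epsilon\bone$ is in the throughput region. The proof consists of three facts.
\begin{enumerate}
\item The drift is at most a constant plus a positive multiple of $\blam\cdot\bx-H$.
\item $H\ge(\blam+\epsilon\bone)\cdot\bx$.
\item $H$ is at least a positive multiple of each relay backlog that can be served.
\end{enumerate}
The first two make the drift negative when $H$ is large. The last two make $H$ large when one of these queues is large. We use no result of \cite{JV10}, and the only outside tool in the proof is Foster's criterion.

Read literally, \cite[Theorem 3]{JV10} is false, and our statement differs from it in two respects.

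First, for an encoding scheme with rate-vector $\br_m$, the printed algorithm multiplies the relay backlog by $\br_m\cdot\br_m$ on the first hop and by $(\br_m\cdot\bone)^2$ on the second. These agree if the scheme serves one destination. Otherwise the mismatch can cause instability (Example \ref{ex:weights}). The drift computation in \cite{JV10} uses $(\br_m\cdot\bone)^2$ on both hops, so this appears to be the intended algorithm. We allow any positive coefficient that is common to both hops.

Second, the model permits relay queues that receive packets but can never be served, and these can grow forever (Example \ref{ex:dead}). This cannot happen if the chain is irreducible, as is customarily assumed when speaking of positive recurrence. We assume only that such queues are bounded. Even without this assumption, we show that all other queues have bounded time-average mean length.

\section{System Model}
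\label{sec:model}

We use the model of \cite{JV10}. A source $s$ sends data to $K$ destinations through $N$ relays. Time is divided into blocks of $T$ symbols. In each block, at most one of the first hop (source to relays) and the second hop (relays to destinations) is active.

The fading state of a block is $\bff=(\bff_1,\bff_2)\in\cF^N\times\cF^{NK}$, where $\cF$ is finite and the two components describe the two hops. It has distribution $\pi_{\bff}$, and the controller observes it before acting. In block $t$, $Z^k[t]\ge0$ bits arrive for destination $k$. The vector $\bZ[t]$ has mean $T\blam$ and finite second moments. The pairs of fading state and arrival vector are i.i.d.\ across blocks. The controller knows neither $\pi$ nor $\blam$.

\subsection{Notation}
Bold letters are vectors, $\bone$ is the all-ones vector, and a dot is the inner product. Vector inequalities hold in each component. We write $(a)^+=\max(a,0)$.

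\section{Achievable Rates \& Queue-Architecture}
\label{sec:rate}

The source has a finite set $\cM$ of encoding schemes. Scheme $m$ has a nonzero rate-vector $\br_m\ge\mathbf{0}$, and one of its packets carries $r_m^kT$ bits for destination $k$. Numbers of bits are integers (see Remark \ref{rem:real} for real values). A packet that crosses the first hop under $\bg_1$ and the second under $\bg_2$ sees the state $\bg=(\bg_1,\bg_2)$. An arbitrary set $\cI$ lists the pairs $(m,\bg)$ for which decoding succeeds.

\begin{defn}
\label{def:region}
The throughput region $\T$ consists of the vectors $\hat{\br}$ for which there are $a_{\bff}^{m,\bg},b_{\bff}^{m,\bg}\ge0$ with
\begin{align}
&\sum_{m,\bg,\bff}\pi_{\bff}\,a_{\bff}^{m,\bg}\,\br_m=\hat{\br},\label{eq:source}\\
&\sum_{\bff}\pi_{\bff}\left(b_{\bff}^{m,\bg}-a_{\bff}^{m,\bg}\right)=0,\quad\forall m,\bg,\label{eq:relay}\\
&\sum_{m,\bg}\left(a_{\bff}^{m,\bg}+b_{\bff}^{m,\bg}\right)\le1,\quad\forall\bff.\label{eq:time}
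\end{align}
Here $a_{\bff}^{m,\bg}=0$ unless $(m,\bg)\in\cI$ and $\bg_1=\bff_1$, and $b_{\bff}^{m,\bg}=0$ unless $(m,\bg)\in\cI$ and $\bg_2=\bff_2$.
\end{defn}

This is the region in the hypothesis of \cite[Theorem 3]{JV10}, where it is written with indicator functions. Setting to zero the variables that are not counted there preserves the equalities and only lowers the left side of (\ref{eq:time}).

{\bf Encoding-based Queue-architecture:} The source keeps a queue $Q_s^k$ for each destination $k$. Relay $n$ keeps a queue $Q_n^{m,\bg_1}$ for each scheme $m$ and first-hop state $\bg_1$. The vector of all queue-lengths is $\bQ$. In fading state $\bff$, two kinds of transmission are available. The source can \emph{send} with any scheme $m$, which gives
\begin{align*}
Q_s^k[t+1]&=(Q_s^k[t]+Z^k[t]-r_m^kT)^+,&Q_n^{m,\bff_1}[t+1]&=Q_n^{m,\bff_1}[t]+T,\quad\forall k,n.
\end{align*}
The relays can \emph{forward} from any $(m,\bg_1)$ with $(m,(\bg_1,\bff_2))\in\cI$, which gives
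\begin{align*}
Q_s^k[t+1]&=Q_s^k[t]+Z^k[t],&Q_n^{m,\bg_1}[t+1]&=(Q_n^{m,\bg_1}[t]-T)^+,\quad\forall k,n.
\end{align*}
All other queues are unchanged. In an idle block, only the arrivals are added.

Let $p^{m,\bg_1}$ be the probability under $\pi$ that $(m,(\bg_1,\bff_2))\in\cI$. We call the queues $Q_n^{m,\bg_1}$ \emph{drainable} if $p^{m,\bg_1}>0$.

\section{Throughput-Optimal Network Algorithm}
\label{sec:main}

Fix any coefficients $w_m>0$, and write
\[
\bx=(Q_s^1,\ldots,Q_s^K),\qquad y^{m,\bg_1}=w_m\sum_{n=1}^NQ_n^{m,\bg_1}.
\]

{\bf Back-pressure-based Algorithm:} In a block with fading state $\bff$, the controller proceeds as follows.
\begin{enumerate}
\item It finds the largest sending weight, $A=\max_m\left(\br_m\cdot\bx-y^{m,\bff_1}\right)$.
\item It finds the largest forwarding weight, $B=\max\left\{y^{m,\bg_1}:(m,(\bg_1,\bff_2))\in\cI\right\}$.
\item If $A\ge B$, it sends with a maximizer from step 1. Otherwise, it forwards from a maximizer from step 2.
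\end{enumerate}
If the set in step 2 is empty, then $B=0$ and forwarding means idling, as in the integer program \cite[(8)]{JV10}. Ties between maximizers are broken by any fixed rule. The choice $w_m=(\br_m\cdot\bone)^2$ gives the algorithm of \cite{JV10} with the inner factor $r_m^k$ in its first step replaced by $\br_m\cdot\bone$.

The process $\bQ[t]$ is a Markov chain. Its state space $\cX$ may be any set of nonnegative integer vectors that is closed under the transitions, such as the set reachable from the empty network. Following the notion of stability in \cite{TE92}, we call the chain \emph{positive recurrent} if, from every initial state, it reaches a positive recurrent state with probability one. For an irreducible chain this is the usual notion.

\begin{theorem}
\label{thm:main}
Suppose that $\blam+\epsilon\bone\in\T$ for some $\epsilon>0$. Then the above algorithm has the following properties.
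\begin{enumerate}
\item[(i)] From every initial state, each source queue and each drainable relay queue $Q$ satisfies $\sup_{t\ge1}\frac1t\sum_{\tau<t}\expec\,Q[\tau]<\infty$.
\item[(ii)] The chain is positive recurrent if it is irreducible or, more generally, if every non-drainable relay queue is bounded on $\cX$.
\end{enumerate}
\end{theorem}

The proof uses one lemma. Let $W_{\bff}=\max(A,B)\ge0$ be the weight of the action selected in fading state $\bff$, and let
\[
H(\bQ)=\sum_{\bff}\pi_{\bff}W_{\bff}.
\]

\begin{lemma}
\label{lem:H}
For all $\bQ$, all $\hat{\br}\in\T$ and all $(m,\bg_1)$,
\[
H(\bQ)\ge\hat{\br}\cdot\bx\qquad\text{and}\qquad H(\bQ)\ge p^{m,\bg_1}y^{m,\bg_1}.
\]
\end{lemma}
\begin{IEEEproof}
Take the coefficients for $\hat{\br}$ from Definition \ref{def:region}. For fixed $\bff$, they sum to at most one, and each nonzero one belongs to an action available in $\bff$. Since $W_{\bff}$ is nonnegative and is at least the weight of every such action,
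\[
W_{\bff}\ge\sum_{m,\bg}\left[a_{\bff}^{m,\bg}\left(\br_m\cdot\bx-y^{m,\bg_1}\right)+b_{\bff}^{m,\bg}\,y^{m,\bg_1}\right].
\]
Average over $\bff$. The terms in $y$ cancel by (\ref{eq:relay}), and what remains is $\hat{\br}\cdot\bx$ by (\ref{eq:source}). The second inequality holds because $W_{\bff}\ge B\ge y^{m,\bg_1}$ with probability at least $p^{m,\bg_1}$, and $W_{\bff}\ge0$ always.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We use Foster's criterion \cite{Foster53} in the form that does not require irreducibility \cite[Theorem 3.1]{TE92}. It states that a countable Markov chain is positive recurrent, in the above sense, if some function $V\ge0$ has a drift
\[
\Delta V(\bQ)=\expec\left[V(\bQ[t+1])-V(\bQ[t])\mid\bQ[t]=\bQ\right]
\]
that is finite everywhere and at most $-1$ outside a finite set. Let
\[
V(\bQ)=\sum_k(Q_s^k)^2+\sum_{n,m,\bg_1}w_m(Q_n^{m,\bg_1})^2.
\]

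Every queue update has the form $q\mapsto(q+u)^+$, which raises $q^2$ by at most $2qu+u^2$. Summed with the coefficients in $V$, the terms $2qu$ give $2\bZ[t]\cdot\bx-2TA$ if the source sends, and $2\bZ[t]\cdot\bx-2TB$ otherwise. In both cases this is $2\bZ[t]\cdot\bx-2TW_{\bff}$. The terms $u^2$ contribute at most
\[
M=\expec\left[\bZ[t]\cdot\bZ[t]\right]+T^2\max_m\left(\br_m\cdot\br_m+Nw_m\right)<\infty
\]
in expectation. Hence
\begin{equation}
\label{eq:drift}
\Delta V(\bQ)\le M+2T\left(\blam\cdot\bx-H(\bQ)\right).
\end{equation}
Put $\eta=\epsilon/(\epsilon+\max_k\lambda_k)$, so that $\blam\le(1-\eta)(\blam+\epsilon\bone)$. Lemma \ref{lem:H} gives $\blam\cdot\bx\le(1-\eta)H(\bQ)$, and so
\begin{equation}
\label{eq:neg}
\Delta V(\bQ)\le M-2T\eta H(\bQ).
\end{equation}
The same lemma gives
\begin{equation}
\label{eq:dominate}
\epsilon\,Q_s^k\le H(\bQ),\qquad p^{m,\bg_1}w_m\,Q_n^{m,\bg_1}\le H(\bQ).
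\end{equation}

Taking expectations in (\ref{eq:neg}) and summing over blocks, we get $2T\eta\sum_{\tau<t}\expec\,H(\bQ[\tau])\le V(\bQ[0])+Mt$. Together with (\ref{eq:dominate}), this proves (i).

For (ii), note that a non-drainable queue never decreases, so it is constant on $\cX$ if the chain is irreducible. Suppose, then, that all such queues are bounded on $\cX$. By (\ref{eq:dominate}), the set $\{\bQ\in\cX:2T\eta H(\bQ)\le M+1\}$ is bounded, hence finite. Outside it, $\Delta V\le-1$ by (\ref{eq:neg}), and Foster's criterion applies. \hfill$\blacksquare$

\begin{remark}
\label{rem:real}
Integrality is used only in applying Foster's criterion. With real-valued queues, (i) is unchanged, and under the condition in (ii) the drift is at most $-1$ outside a bounded set. This is the conclusion with which the proof in \cite{JV10} ends.
\end{remark}

\subsection{Need for the Two Qualifications}

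The proof is now complete. The following examples show why the statement in \cite{JV10} has to be amended. The first concerns the condition in (ii). It has $K=1$, so it applies to the printed algorithm as well as to ours.

\begin{exm}
\label{ex:dead}
Let $N=K=T=1$, with one scheme $m$ of rate $1$ and $w_m=1$. The fading states $(0,1)$ and $(1,1)$ each have probability $1/2$, and only $\bg=(1,1)$ supports $m$. Sending in $(1,1)$ and forwarding in $(0,1)$ shows that $1/2\in\T$. Let the arrivals be Poisson with mean $1/4$. From any state, a large enough arrival followed by the fading state $(0,1)$ gives $A>B$. This adds a packet to $Q_1^{m,0}$, which never decreases. Thus every state is transient.
\end{exm}

The second example shows that the printed algorithm can fail even when the chain is irreducible and every relay queue is drainable.

\begin{exm}
\label{ex:weights}
Let $N=T=1$ and $K=2$. There is one fading state, and it supports two schemes with $\br_1=(23,0)$ and $\br_2=(21,21)$. Arrivals for the first destination are Poisson with mean $11$, and there are none for the second. Then
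\[
\blam+\tfrac{21}{46}\bone=\tfrac{22}{46}\br_1+\tfrac1{46}\br_2\in\T,
\]
since the two coefficients sum to $1/2$. Let $\cX$ be the set of states reachable from the empty network. On this set $Q_s^2=0$. Write $x=Q_s^1$, and let $q_1,q_2$ be the two relay queues. The printed algorithm selects an action of largest weight among
\[
\underbrace{23x-529q_1}_{\text{send }1},\qquad
\underbrace{21x-882q_2}_{\text{send }2},\qquad
\underbrace{529q_1}_{\text{forward }1},\qquad
\underbrace{1764q_2}_{\text{forward }2}.
\]
In a nonempty network, a block without arrivals either lowers $x$, or keeps $x$ fixed and lowers $q_1+q_2$. Hence the empty state is reachable from every state, and the chain is irreducible.

The largest weight is at least $\frac23(21x-882q_2)+\frac13(1764q_2)=14x$. Therefore
\begin{equation}
\label{eq:rules}
\begin{gathered}
\text{send 1 requires }529q_1\le9x,\qquad\text{send 2 requires }126q_2\le x,\\
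\text{forward 1 requires }529q_1\ge14x.
\end{gathered}
\end{equation}
Let $L=x+12.5q_1+10.5q_2$. If $x\ge23$ and the selected action is not forward 1, then $L$ changes by exactly $Z^1[t]-10.5$, which has mean $1/2$.

Start from a state with $q_1,q_2\le1$ and $L[0]\ge2000$. Such states, with $L[0]$ arbitrarily large, are reachable from the empty state in one block. Put
\[
U[t]=L[0]+\sum_{\tau<t}\left(Z^1[\tau]-10.5\right),\qquad\ell_t=L[0]+t/2.
\]
By the strong law of large numbers, if $L[0]$ is large enough, then with positive probability $0.99\ell_t\le U[t]\le1.01\ell_t$ for all $t$. On this event, we show by induction that $L[t]=U[t]$. If this holds up to time $t$, then $x[\tau]\le1.01\ell_t$ for all $\tau\le t$, and (\ref{eq:rules}) gives
\[
q_1[t]\le\frac{9.09\,\ell_t}{529}+1,\qquad q_2[t]\le\frac{1.01\,\ell_t}{126}+1.
\]
It follows that $x[t]=L[t]-12.5q_1[t]-10.5q_2[t]\ge0.69\ell_t-23\ge23$. Since $\ell_t\ge2000$,
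\[
14x[t]\ge9.66\ell_t-322>9.09\ell_t+529\ge529q_1[t].
\]
So forward 1 is not selected, and $L[t+1]=U[t+1]$. Thus $L[t]\to\infty$ with positive probability, and the chain is transient.
\end{exm}

\begin{remark}
The printed algorithm does stabilize a fraction of the region, by the usual argument for approximate maximizers \cite{LS06}. Take $w_m=\br_m\cdot\br_m$ and $\kappa=\max_m(\br_m\cdot\bone)^2/w_m$, so that $1\le\kappa\le K$. The printed algorithm uses our sending weights, and it multiplies each of our forwarding weights by a factor in $[1,\kappa]$. Its action therefore has weight at least $W_{\bff}/\kappa$, and (\ref{eq:drift}) becomes $\Delta V\le M+(2T/\kappa)(\kappa\blam\cdot\bx-H)$. Hence (i) and (ii) hold for it whenever $\kappa\blam+\epsilon\bone\in\T$. If every scheme serves one destination, then $\kappa=1$.
\end{remark}

\section{Conclusion}
\label{sec:conclude}

When relay backlogs have the same coefficient on both hops, the stability of the algorithm of Jose and Vishwanath follows from two lower bounds on its mean maximum weight. No perturbed policy, integer program or relaxation is needed. For all arrival rates strictly inside the throughput region, the argument bounds the time-average mean length of every source queue and every drainable relay queue. It gives positive recurrence whenever the remaining queues are bounded, and in particular whenever the chain is irreducible.

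\end{document}
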